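# How many positive examples must a local model see? A sharp threshold for separable imbalanced data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for imbalanced data fit one local model per positive example against all the negatives, then flag points covered by these models. We determine how many positives each model must see for their union to generalize. The classes are assumed separated by a closed halfspace or an ellipsoid, and their distributions are otherwise arbitrary. The number $p$ of positives is fixed while the number of negatives tends to infinity. For halfspaces in $\mathbb R^d$, the threshold is exactly $s=\lfloor (d+1)/3\rfloor$. With fewer positives per model, no union keeps its worst-case F-measure away from zero as the imbalance grows. With $s$ positives per model, one procedure has limiting expected F-measure at least $1-2s/(p+1)$ at every imbalance ratio. For ellipsoids, the threshold is $d^2/6+O(d)$. The procedure is finite but not efficient, and we give no rate in the number of negatives.

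## 1. Introduction

In fraud or fault detection, negative examples are plentiful and positive ones are scarce. It is tempting to let each positive indicate a location, and to let the negatives determine a region around it. The algorithm ME² of Metzler et al. [14] does this with an ellipsoid centered at each positive. Class cover methods [16] use balls, and Exemplar-SVMs [12] use halfspaces.

The stability bound of [14] controls the loss of each ellipsoid on new negatives. It does not say whether the ellipsoids capture new positives. Its authors leave open both the link with the performance of the final classifier and the question of how to combine the local models. Behind these questions is a more basic one. Given enough negatives, can a model fitted to a single positive generalize to other positives? If not, how many does it need?

Existing results do not locate this threshold. Classical bounds give an error of order VC dimension over sample size [8]. Bounds in terms of the number of positives are known for imbalanced classification [1], and for learning from positive and unlabeled data, where they are nearly tight [13]. These results concern one model trained on all the positives, and they do not identify where nonzero recall becomes possible. One-shot learning can succeed under distributional assumptions [17]. One example per class even suffices to beat chance, with no uniform advantage [4]. A rare class demands more: the recall must stay bounded below while the false positive rate vanishes.

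We answer the question for separable classes, in the regime of Owen [15] where the number of negatives tends to infinity and the number of positives is fixed. We call *seeds* the positives seen by one local model. We make three contributions.

1. For classes that are linear in $D$ polynomial features, $s=\lfloor(D+1)/3\rfloor$ seeds suffice. The expected recall of our union of local models is within $2sk/(p+1)$ of that of any union of $k$ members of the class that exclude the training negatives. Its false positive rate tends to zero under every negative distribution (Theorem 1).
2. This number of seeds is exactly optimal for halfspaces. It is optimal up to $O(d)$ for ellipsoids, where $d^2/6+O(d)$ seeds are needed. In particular, one seed is insufficient for ellipsoids whenever $d\ge3$ (Theorem 3).
3. The upper bound comes from a dimension inequality for random supporting hyperplanes that requires no smoothness (Proposition 1).

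The fraction $1/3$ has a geometric source. Suppose a supporting hyperplane has many contact points, any $t$ of which can vary freely. We show that $2t-1$ of them are linearly independent. In the critical case, tangent directions add $t$ dimensions, and the direction transverse to the hyperplane adds one more.

The count $2t-1$ parallels Castelnuovo's lemma [7]. Contact loci of algebraic varieties are studied in [6], the size of families of faces of convex bodies in [2], and neighborly embeddings of manifolds in [10]. Our main difficulty is that the distribution may be any Borel measure, so a differential count of parameters is unavailable. We replace it by a multiscale coding argument.

Section 2 states the problem and the procedure. Section 3 proves the guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Learning local models from a few seeds

### 2.1. Problem formulation

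Let $\mu$ and $\nu$ be Borel probability measures on $\mathbb R^d$. We observe negatives $Z_n=(z_1,\dots,z_n)$ drawn i.i.d. from $\mu$ and, independently, positives $c_1,\dots,c_p$ drawn i.i.d. from $\nu$. A classifier that flags a set $B$ has recall $\mathrm{Rec}=\nu(B)$ and false positive rate $\mathrm{FPR}=\mu(B)$. If positives form a fraction $\pi\in(0,1)$ of the test data, its F-measure is

$$F_\pi=\frac{2\,\mathrm{Rec}}{1+\mathrm{Rec}+\frac{1-\pi}{\pi}\mathrm{FPR}}. \tag{1}$$

**Definition 1.** A *learner with $s$ seeds* is a measurable, possibly randomized, rule that maps $Z_n$ and an $s$-tuple $\mathbf c$ of points to a set $A_n(\mathbf c)\subset\mathbb R^d$, called a *local model*. Given $p\ge s$ positives, it flags the union of the sets $A_n(c_{i_1},\dots,c_{i_s})$ over all tuples of distinct indices.

Local models may have any shape. For fixed hyperparameters, the union of the ME² ellipsoids is produced by a learner with one seed.

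**Definition 2.** A class $\mathcal H$ of sets *separates* $(\mu,\nu)$ if some $h\in\mathcal H$ has $\mu(h)=0$ and $\nu(h)=1$. The *guaranteed F-measure* of a learner with $p$ positives is

$$\inf_{(\mu,\nu)\text{ separated by }\mathcal H}\ \ \inf_{0<\pi<1}\ \ \liminf_{n\to\infty}\mathbb E F_\pi .$$

The *seed number* $\sigma(\mathcal H)$ is the least $s$ for which this quantity is positive for some learner with $s$ seeds and some $p$.

Fix a polynomial map $\psi:\mathbb R^d\to\mathbb R^D$. Let $\bar x$ be the unit vector along $(1,\psi(x))\in\mathbb R^{D+1}$. Let $\mathcal H_\psi$ consist of the sets $h_f=\{x:f(\bar x)\le0\}$, where $f$ is a linear form. Closed halfspaces belong to such a class with $D=d$, and closed ellipsoids to one with $D=d(d+3)/2$. In the rest of Section 2 and in Section 3.2,

$$s=\lfloor(D+1)/3\rfloor,\qquad t=s+1,\qquad L=2t-1 .$$

### 2.2. The learning procedure

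For $r\ge1$, define a partition $\mathcal P_r$ of $\mathbb R^d$. Two points $x,y$ share a cell if $\bar x,\bar y$ lie in the same dyadic cube of side $2^{-r}$, and belong to the same subspaces among those spanned by subsets of $\bar z_1,\dots,\bar z_r$. Let $\mathcal P_0$ be the trivial partition. These partitions are nested, and $|\mathcal P_r|$ has a deterministic bound $N_r$. Choose deterministic levels $r(n)\to\infty$ with $r(n)\le\sqrt n$ and $N_{r(n)}\le\sqrt n$.

A *table of level $r$* assigns a union of cells $A(\mathbf c)$ to each $s$-tuple $\mathbf c$, depending only on the cells of its entries. The table *covers* a set $h$ if, for all $x_1,\dots,x_L\in h$, repetitions allowed, there are distinct indices $i_0,\dots,i_s$ such that

$$x_{i_0}\in A(x_{i_1},\dots,x_{i_s}).$$

Let $\mu_n$ be the empirical measure of the negatives. Our learner $A_n$ is a table of level $r(n)$ solving

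$$\min_A\ \max_{\mathbf c}\ \mu_n(A(\mathbf c))\quad\text{s.t. } A\text{ covers every }h\in\mathcal H_\psi\text{ that contains no }z_i. \tag{2}$$

There are finitely many tables, and $A\equiv\mathbb R^d$ is feasible. The constraints are semialgebraic, so the learner is measurable once ties are broken by a fixed rule.

### 2.3. Fractional version and its dual

A *box* is a product of $t$ cells of $\mathcal P_r$. A tuple of cells $\mathbf C=(C_1,\dots,C_L)$ is *admissible* if some $h\in\mathcal H_\psi$ with $\mu(h)\le1/r$ meets every $C_j$. For a $t$-subset $I\subset\{1,\dots,L\}$, put $C_I=\prod_{i\in I}C_i$. Consider the linear program

$$\gamma_r=\min_{g\ge0}\sum_{B\text{ box}}g(B)\mu^t(B)\quad\text{s.t. }\sum_I g(C_I)\ge1\text{ for all admissible }\mathbf C. \tag{3}$$

Its dual maximizes $\sum_{\mathbf C}\lambda(\mathbf C)$ over $\lambda\ge0$, subject to $\sum_{(\mathbf C,I):\,C_I=B}\lambda(\mathbf C)\le\mu^t(B)$ for every box $B$.

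If $\gamma_r>0$, draw $\mathbf C$ according to the normalized dual optimum and choose witnesses of its admissibility. This gives a random tuple $(f,x_1,\dots,x_L)$ with

$$\mu(h_f)\le1/r,\qquad x_j\in h_f,\qquad \Pr(x_I\in B)\le\mu^t(B)/\gamma_r \tag{4}$$

for all $j$, $I$ and $B$. We will show that such tuples cannot exist with $\gamma_r$ bounded below as $r\to\infty$.

## 3. Generalization guarantees

### 3.1. A dimension inequality

In this subsection, $t\ge1$ is arbitrary, $L=2t-1$, and $V$ is a finite-dimensional Euclidean space.

**Definition 3.** A *contact system of order $t$* in $V$ consists of Borel probability measures $\mu_1,\dots,\mu_L$ on $V$ and a random tuple $(f,x_1,\dots,x_L)\in V^*\times V^L$ such that:

- almost surely, for every $j$, $f(x_j)=0$ and $f>0$ holds $\mu_j$-almost everywhere;
- for every index set $I$ with $|I|\le t$, the law of $x_I$ is absolutely continuous with respect to $\bigotimes_{i\in I}\mu_i$.

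Conditioning on an event of positive probability preserves both properties. Moreover, if $S$ and $I$ are disjoint and $|S|+|I|\le t$, the conditional law of $x_I$ given $x_S$ is almost surely absolutely continuous with respect to $\bigotimes_{i\in I}\mu_i$.

We will prove that $\dim V\ge3t$. The first lemma adapts the standard Radon partition argument for neighborly polytopes.

**Lemma 1.** *In a contact system, $x_1,\dots,x_L$ are almost surely linearly independent.*

*Proof.* For each $S$ with $|S|\le t-1$, let $f_S$ be a copy of $f$ that is conditionally independent of the system given $x_S$. Almost surely $f_S(x_i)=0$ for $i\in S$. For $j\notin S$, the conditional law of $x_j$ is absolutely continuous with respect to $\mu_j$, so $f_S(x_j)>0$ almost surely.

A nontrivial linear relation can be written $\sum_{i\in S}a_ix_i=\sum_{j\in S'}a_jx_j$, with positive coefficients, $S\cap S'=\emptyset$ and $|S|\le|S'|$. Then $|S|\le t-1$ and $S'\ne\emptyset$. Applying $f_S$ gives a contradiction. □

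The next lemma describes the contact points when the forms touching a given point have few common zeros. The points then lie along a convex curve, with position $\xi$, slope $\varphi$ and tangent $\tau$.

**Lemma 2.** *Let $K$ be a compact subset of the unit sphere of $V$ without isolated points. Let $x\mapsto P_x$ be a weakly continuous map from $K$ to probability measures on the unit sphere of $V^*$. Assume that, for every $x\in K$:*

*(a) every $f\in\operatorname{supp}P_x$ vanishes at $x$ and is nonnegative on $K$;*

*(b) $P_x(f|_T=0)=0$ for every three-dimensional subspace $T$.*

*Then every point of $K$ has a closed neighborhood $K'$ in $K$, with continuous maps $\xi:K'\to\mathbb R$, $\varphi:K'\to[-\frac12,\frac12]$, $\tau:K'\to V$, a subspace $Y$ and a constant $c_0>0$, such that the following hold.*

*(i) $\xi$ is injective and $\varphi$ is a nondecreasing function of $\xi$. For $x,y\in K'$ and $f\in\operatorname{supp}P_x$,*

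$$f(\tau(x))=0,\qquad 0\le f(y)\le|\xi(y)-\xi(x)|\,|\varphi(y)-\varphi(x)|/c_0 .$$

*(ii) $\omega(\eta):=\sup\{P_x(|f(v)|\le\eta):x\in K',\ v\in Y,\ |v|=1\}$ tends to $0$ as $\eta\to0$.*

*(iii) For $x\in K'$ and $\rho>0$ there is a set $\Theta(x,\rho)$ of at most two unit vectors of $Y$, Borel in $x$, with the following property. Suppose $x$ is alone in its level set of $\varphi$, $f\in\operatorname{supp}P_x$, $\rho_k\to0$, and $y_k\in K'$ satisfy*

$$\rho_k\le|\varphi(y_k)-\varphi(x)|\le16\rho_k,\qquad f(\tau(y_k))=o(\rho_k).$$

*Then $\min_{v\in\Theta(x,\rho_k)}|f(v)|\to0$.*

*Proof.* Put $G_x=\int f\,dP_x$. By (a), for $x,y\in K$,

$$\int|f(y-x)|\,dP_x=G_x(y)\le G_x(y)+G_y(x)=(G_x-G_y)(y-x).$$

The right side is $o(|y-x|)$ as $y\to x$. Hence the subspace $T_x=\{v:\int|f(v)|\,dP_x=0\}$ contains $x$ and a limit of vectors $(y-x)/|y-x|$, which is orthogonal to $x$. By (b), $\dim T_x=2$. By weak continuity, any limit of $T_y$ as $y\to x$ lies in $T_x$. So $x\mapsto T_x$ is continuous.

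Fix $x_0\in K$ and an orthonormal basis $x_0,v_0$ of $T_{x_0}$, and set $Y=T_{x_0}^\perp$. On a small closed neighborhood $K'$ of $x_0$ we have $\langle x,x_0\rangle>0$ and $T_x\cap Y=\{0\}$. By compactness there is $c_0>0$ with $\int|f(v)|\,dP_x\ge2c_0|v|$ for $x\in K'$ and $v\in Y$.

Let $\tilde x=x/\langle x,x_0\rangle$ and $\xi(x)=\langle\tilde x,v_0\rangle$. Let $\tau(x)$ be the unique vector of $T_x\cap(v_0+Y)$, and put $\varphi(x)=G_{x_0}(\tau(x))$. Shrink $K'$ so that $|G_x-G_{x_0}|\le c_0$ and $|\varphi|\le\frac12$ on it. Define

$$R(x,y)=\tilde y-\tilde x-(\xi(y)-\xi(x))\tau(x)\in Y.$$

For $f\in\operatorname{supp}P_x$ we have $f(R(x,y))=f(\tilde y)\ge f(y)\ge0$. Thus $G_x(R(x,y))\ge2c_0|R(x,y)|$, and so $G_{x_0}(R(x,y))\ge c_0|R(x,y)|$. Now apply $G_{x_0}$ to the identity

$$R(x,y)+R(y,x)=(\xi(y)-\xi(x))(\tau(y)-\tau(x)). \tag{5}$$

We obtain

$$c_0\big(|R(x,y)|+|R(y,x)|\big)\le(\xi(y)-\xi(x))(\varphi(y)-\varphi(x)). \tag{6}$$

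If $\xi(y)=\xi(x)$, this forces $R(x,y)=0$ and hence $x=y$. The rest of (i) also follows from (6).

If (ii) failed, compactness and the portmanteau theorem would give $x\in K'$ and a unit vector $v\in Y$ with $P_x(f(v)=0)>0$. This contradicts (b) for $T=T_x+\mathbb Rv$.

For (iii), let $x^+$ minimize $\xi$ on $\{\varphi\ge\varphi(x)+\rho\}$, and let $x^-$ maximize $\xi$ on $\{\varphi\le\varphi(x)-\rho\}$, whenever these sets are nonempty. The vectors $\tau(x^\pm)-\tau(x)$ lie in $Y$ and have norm at least $\rho$. Let $\Theta(x,\rho)$ consist of their normalizations.

By symmetry, it suffices to treat the indices $k$ with $\varphi(y_k)>\varphi(x)$. Let $x_k^+$ correspond to $\rho_k$, so that $\xi(x)<\xi(x_k^+)\le\xi(y_k)$. Since $x$ is alone in its level set, both $x_k^+$ and $y_k$ tend to $x$. By weak continuity, $f$ is then within some distance $\delta_k\to0$ of the supports of $P_{x_k^+}$ and $P_{y_k}$. For $y,y'\in\{x,x_k^+,y_k\}$ with $\xi(y)<\xi(y')$, relations (5) and (6) therefore give

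$$f(\tau(y')-\tau(y))\ge-\delta_k(\varphi(y')-\varphi(y))/c_0\ge-16\delta_k\rho_k/c_0 .$$

As $f(\tau(x))=0$, we get $-o(\rho_k)\le f(\tau(x_k^+))\le f(\tau(y_k))+o(\rho_k)=o(\rho_k)$. Dividing by $|\tau(x_k^+)-\tau(x)|\ge\rho_k$ proves (iii). □

We also need a coding lemma. It says that a point of a set can be located by paying only for the scales at which the set branches.

Let $\kappa_j$, $j\in J$, be finitely many probability measures on $\mathbb R$. Let $\Omega\subset\prod_j\operatorname{supp}\kappa_j$ be nonempty and compact, of diameter at most $1$ in the supremum norm $\|\cdot\|$. For $a\in\Omega$ and integer $k$, put

$$\ell_j(k)=-\log\kappa_j\big([a_j-2^{-k},a_j+2^{-k}]\big),\qquad b_{jk}=\ell_j(k+2)-\ell_j(k-2).$$

These numbers depend only on $a_j$, and

$$b_{jk}\ge0,\qquad\sum_{0\le k<m}b_{jk}\le4\ell_j(m+1). \tag{7}$$

Call $(j,k)$ *active at $a$* if some $a'\in\Omega$ has $\|a'-a\|\le2^{1-k}$ and $|a_j'-a_j|\ge2^{-k-3}$. Let $C_m(a)$ be the sum of $b_{jk}$ over the active pairs with $0\le k<m$.

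**Lemma 3.** *For every $m$ there is a probability measure $\Lambda$ on $\Omega$ such that, for all $a\in\Omega$,*

$$\Lambda\{w:\|w-a\|\le2^{-m}\}\ge e^{-C_m(a)}.$$

*Proof.* We build a Markov chain in $\Omega$ from an arbitrary point $w^0$. Given $w^k=w$, call $j$ *uncertain* if some $w'\in\Omega$ has $\|w'-w\|\le2^{-k}$ and $|w_j'-w_j|\ge2^{-k-2}$. For each uncertain $j$, independently draw $y_j$ from $\kappa_j$ conditioned on $[w_j-2^{1-k},w_j+2^{1-k}]$. For the other $j$, set $y_j=w_j$. Let $w^{k+1}$ be the lexicographically first point of $\Omega$ nearest to $y$.

Suppose $\|w-a\|\le2^{-k}$. If $j$ is not uncertain, then $|y_j-a_j|<2^{-k-2}$. If $j$ is uncertain, one of $w,w'$ shows that $(j,k)$ is active at $a$. The sampling interval contains $[a_j-2^{-k-2},a_j+2^{-k-2}]$ and lies in $[a_j-2^{2-k},a_j+2^{2-k}]$. Hence $|y_j-a_j|\le2^{-k-2}$ with probability at least $e^{-b_{jk}}$.

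If this holds for all $j$, then $\|w^{k+1}-a\|\le2\|y-a\|\le2^{-k-1}$. Take $\Lambda$ to be the law of $w^m$. □

**Proposition 1.** *If $V$ carries a contact system of order $t$, then $\dim V\ge3t$.*

*Proof.* We use induction on $t$, and suppose that $\dim V\le3t-1$. Normalize $f$ and the $x_j$ to unit length, and push each $\mu_j$ to the unit sphere. Let $P^j_x$ be the conditional law of $f$ given $x_j=x$.

*Step 1: reduction to curves.* We claim that $P^j_x$ satisfies condition (b) of Lemma 2 for almost every value $x$ of $x_j$. For $t=1$ there is no three-dimensional subspace. For $t\ge2$, conditioning on $x_j=x$ and discarding one further point gives a contact system of order $t-1$. If (b) failed for some $T$, we could condition on $f|_T=0$ and pass to $V/T$. This quotient has dimension at most $3t-4$, contrary to the induction hypothesis.

The law of $x_j$ has no atoms, since an atom would be an atom of $\mu_j$ at which $f$ vanishes. By Lusin's theorem, $x\mapsto P_x^j$ is weakly continuous on a compact subset of $\operatorname{supp}\mu_j$ that contains $x_j$ with probability greater than $1-1/L$. We may require that (a) and (b) hold on this set, and that $P_x^j$-almost every $f$ is positive $\mu_j$-almost everywhere. Passing to the support of the restricted law removes isolated points.

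Cover each of these sets by finitely many neighborhoods from Lemma 2. Choose one neighborhood $K_j$ for each $j$ so that $\Pr(x_j\in K_j\text{ for all }j)>0$. We index the associated objects by $j$, and take the smallest $c_0$.

Let $\kappa_j$ be the law of $\varphi_j(x_j)$ given $x_j\in K_j$. By (i), every $f\in\operatorname{supp}P_x^j$ vanishes on the level set of $\varphi_j$ through $x$. That level set is therefore $\mu_j$-null, and $\kappa_j$ has no atoms. By monotonicity, only countably many level sets have more than one point. So on the event $x_j\in K_j$, almost surely $x_j$ is alone in its level set. Also, $f\in\operatorname{supp}P^j_{x_j}$ almost surely.

*Step 2: a relation among the tangents.* All the vectors $x_j$ and $\tau_j(x_j)$ lie in $\ker f$. By Lemma 1, the quotient $\ker f/\operatorname{span}(x_1,\dots,x_L)$ has dimension at most $t-1$. Hence there are a fixed set $S$ of $t-1$ indices and a constant $M$ such that, with probability $p_0>0$, the tuple $\mathbf x=(x_1,\dots,x_L)$ lies in the following compact set $\Gamma\subset\prod_jK_j$. A tuple belongs to $\Gamma$ if, for every $j$:

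- $\varphi_j(x_j)\in\operatorname{supp}\kappa_j$;
- $\tau_j(x_j)$ is a linear combination of $x_1,\dots,x_L$ and the $\tau_i(x_i)$, $i\in S$, with coefficients bounded by $M$ in absolute value.

Let $J$ be the complement of $S$, so $|J|=t$. Put $a(\mathbf x)=(\varphi_j(x_j))_{j\in J}$. We apply the notation of Lemma 3 to the point $a=a(\mathbf x)$ and the set

$$\Omega=\{a(\mathbf y):\mathbf y\in\Gamma,\ y_S=x_S\},$$

which depends only on $x_S$. We now derive incompatible estimates of $C_m=C_m(a)$.

*Step 3: $C_m$ is small.* Let $\mathbf x,\mathbf y\in\Gamma$ with $y_S=x_S$. For $i\in S$, the form $f$ vanishes at $y_i$ and at $\tau_i(y_i)$. The definition of $\Gamma$ and (i) give

$$|f(\tau_j(y_j))|\le M\sum_{i\in J}f(y_i)\le\frac M{c_0}\,\|a(\mathbf y)-a\|\sum_{i\in J}|\xi_i(y_i)-\xi_i(x_i)|.$$

As $a(\mathbf y)\to a$, we have $y_i\to x_i$, because each $x_i$ is alone in its level set. The right side is thus $o(\|a(\mathbf y)-a\|)$.

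Fix $\eta>0$. Call $(j,k)$ *flat* if $|f(v)|\le\eta$ for some $v\in\Theta_j(x_j,2^{-k-3})$. By (iii), almost surely on $\{\mathbf x\in\Gamma\}$, all but finitely many active pairs are flat. Hence

$$C_m\le C'+\sum_{j\in J}W_{jm},\qquad W_{jm}=\sum_{0\le k<m}b_{jk}\mathbf 1\{(j,k)\text{ flat}\},$$

where $C'$ is almost surely finite and does not depend on $m$.

Both $b_{jk}$ and $\Theta_j$ depend on $x_j$ alone. So (ii) and (7) give $\mathbb E[W_{jm}\mid x_j]\le8\omega_j(\eta)\ell_j(m+1)$ whenever $x_j\in K_j$. By Markov's inequality,

$$\Pr\big(x_j\in K_j,\ W_{jm}>\ell_j(m+1)/(4t)\big)\le32t\,\omega_j(\eta).$$

Choose $\eta$ so that these bounds sum to at most $p_0/4$. For each $m$, outside an event of probability at most $p_0/4$, we then have on $\{\mathbf x\in\Gamma\}$

$$C_m\le C'+\tfrac14\max_{j\in J}\ell_j(m+1). \tag{8}$$

*Step 4: $C_m$ is large.* Fix $x_S$ with $\Omega$ nonempty, and fix $j\in J$. Let $\Lambda_j$ be the $j$-th marginal of the measure from Lemma 3. For $u\in\operatorname{supp}\kappa_j$, put $q_m(u)=\Lambda_j([u-2^{-m},u+2^{-m}])$, and let $\ell^m(u)$ be the value of $\ell_j(m+1)$ at $a_j=u$. Then

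$$\int q_m(u)\,e^{\ell^m(u)}\,d\kappa_j(u)\le4 .$$

To see this, apply Fubini's theorem and split each interval $[w-2^{-m},w+2^{-m}]$ into four pieces of length $2^{-m-1}$. The integral of $e^{\ell^m}\,d\kappa_j$ over each piece is at most $1$.

Let $B_m=\{q_m\ge e^{-\ell^m/2}\}$. Then $\int_{B_m}e^{\ell^m/2}\,d\kappa_j\le4$. Since $\kappa_j$ has no atoms, $\ell^m\to\infty$ pointwise, and so $\kappa_j(B_m)\to0$.

By Lemma 3, on $\{\mathbf x\in\Gamma\}$ the inequality $C_m\le\frac12\ell_j(m+1)$ implies $a_j\in B_m$. Since $(x_S,x_j)$ has a density with respect to a product measure, the conditional law of $x_j$ given $x_S$ is almost surely absolutely continuous with respect to the law of $x_j$. The conditional probability of $\{\mathbf x\in\Gamma,\ C_m\le\frac12\ell_j(m+1)\}$ therefore tends to $0$. By dominated convergence, so does its probability. Thus, outside an event of probability $o(1)$, we have on $\{\mathbf x\in\Gamma\}$

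$$C_m>\tfrac12\max_{j\in J}\ell_j(m+1). \tag{9}$$

For large $m$, (8) and (9) give $\max_j\ell_j(m+1)<4C'$ with probability at least $p_0/2$. This is impossible, because $\ell_j(m+1)\to\infty$ and $C'$ is finite. □

### 3.2. Generalization bound

We return to the notation of Section 2, where $D+1<3t$.

**Lemma 4.** *For every $\mu$, almost surely $\gamma_r\to0$.*

*Proof.* We pass to the limit in (4). A limiting form might vanish on a subspace of positive mass, so we first isolate such subspaces.

Let $\bar\mu$ be the law of $\bar z_1$. Define a family $\mathcal E$ of subspaces of $\mathbb R^{D+1}$ by induction on dimension. For a subspace $E$, let $X_E$ be the set of its unit vectors that lie in no member of $\mathcal E$ of smaller dimension. Put $E$ in $\mathcal E$ if $\bar\mu(X_E)>0$, and let $\mu_E$ be the restriction of $\bar\mu$ to $X_E$.

By construction, $\mu_E$ gives no mass to proper subspaces of $E$. The sets $X_E$ are thus disjoint up to null sets, $\mathcal E$ is countable, and $\bar\mu=\sum_E\mu_E$. Almost surely, each $E\in\mathcal E$ is spanned by finitely many $\bar z_i$. Fix such a sequence of negatives.

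Suppose $\gamma_r\ge\gamma>0$ along a subsequence. Choose a finite $\mathcal E_0\subset\mathcal E$ whose measures $\mu_E$ have total mass above $1-\gamma/(2L)$, and list it by nondecreasing dimension. Label each point $x$ by the first member of $\mathcal E_0$ containing $\bar x$, or by $*$ if there is none. The label is $E$ for $\mu_E$-almost every point. For large $r$, labels are constant on cells. Let $\tilde\mu$ be the law of the pair (label, $\bar x$) under $\mu$.

Take $(f,x_1,\dots,x_L)$ as in (4). For large $r$, the bound $\mu(h_f)\le1/r$ prevents $f$ from vanishing identically on any $E\in\mathcal E_0$. For each nonzero sum $W$ of members of $\mathcal E_0$, put $f^W=f|_W/\|f|_W\|$.

The forms $f^W$, the labels $E_j$ and the vectors $y_j=\bar x_j$ range over a compact space. Take a subsequential limit in distribution, keeping the same names. The limit has four properties.

1. The law of any $t$ of the pairs $(E_j,y_j)$ is at most $\tilde\mu^t/\gamma$. This follows from (4) by testing nonnegative continuous functions, since the cell diameters in this space tend to zero.
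2. If $E_j=E\in\mathcal E_0$, then $y_j\in E$ and $f^E(y_j)\le0$.
3. If $E\subset W$, then $f^W|_E$ is a nonnegative multiple of $f^E$.
4. $f^E>0$ holds $\mu_E$-almost everywhere. Indeed, $\mu_E(f^E<0)$ is lower semicontinuous in $f^E$ and was at most $1/r$, while $\mu_E(\ker f^E)=0$.

Properties 2 and 3 hold because they are closed conditions.

Let $V_0$ be the sum of all members of $\mathcal E_0$. While $V_k\ne\{0\}$, let $V_{k+1}$ be the sum of the members of $\mathcal E_0$ that are contained in $V_k$ and on which $f^{V_k}$ vanishes. This random chain decreases strictly and has finitely many possible values.

By property 1, with probability at least $1/2$ we have $E_j\in\mathcal E_0$ and $y_j\in X_{E_j}$ for all $j$. Condition on this event, and then on a value of the chain that has positive probability. Put

$$\hat V=\bigoplus_kV_k/V_{k+1}.$$

The forms $f^{V_k}$ induce a form $\hat f$ on $\hat V$. Map each $E\in\mathcal E_0$ into $V_k/V_{k+1}$, where $k$ is the last index with $E\subset V_k$. By property 3, $\hat f$ pulls back to a positive multiple of $f^E$.

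Let $\hat\mu$ be the normalized sum of the images of the measures $\mu_E$, and let $\hat y_j$ be the image of $y_j\in E_j$. By property 1, any $t$ of the $\hat y_j$ have a law absolutely continuous with respect to $\hat\mu^t$. By property 4, $\hat f>0$ holds $\hat\mu$-almost everywhere. As $\hat y_j\in\operatorname{supp}\hat\mu$ almost surely, property 2 gives $\hat f(\hat y_j)=0$.

This is a contact system of order $t$ in dimension at most $D+1<3t$, contradicting Proposition 1. □

**Lemma 5.** *If $\binom Lt\gamma_r<\beta^t$, some table $A$ of level $r$ covers every $h\in\mathcal H_\psi$ with $\mu(h)\le1/r$ and satisfies $\max_{\mathbf c}\mu(A(\mathbf c))\le t\beta$.*

*Proof.* Let $g$ solve (3), and let $B_t$ be the union of the boxes with $g\ge1/\binom Lt$. Then $\mu^t(B_t)<\beta^t$. Any $L$ points of such a set $h$ include a $t$-tuple in $B_t$.

For $j=t,\dots,1$, let $B_{j-1}$ consist of the $(j-1)$-tuples $\mathbf u$ whose section $\{x:(\mathbf u,x)\in B_j\}$ has $\mu$-mass greater than $\beta$. Markov's inequality gives $\mu^j(B_j)<\beta^j$ for all $j$, so $B_0$ is empty.

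Define $A(c_1,\dots,c_s)$ as the union of the sections of $B_j$ at $(c_1,\dots,c_{j-1})$, over those $j\le t$ with $(c_1,\dots,c_{j-1})\notin B_{j-1}$. Its mass is at most $t\beta$.

Given $(x_1,\dots,x_t)\in B_t$, let $j$ be the least index with $(x_1,\dots,x_j)\in B_j$. Then $x_j\in A(x_1,\dots,x_{j-1},x_{j+1},\dots,x_t)$. □

**Theorem 1.** *Let $\psi:\mathbb R^d\to\mathbb R^D$ be polynomial, $s=\lfloor(D+1)/3\rfloor$ and $p\ge s$. The learner (2) has the following properties.*

*(i) For every $\mu$, almost surely $\max_{\mathbf c}\mu(A_n(\mathbf c))\to0$ as $n\to\infty$. Hence $\mathrm{FPR}\to0$, uniformly over the $p$ positives.*

*(ii) For all $n$, $Z_n$, $\nu$, $k$, and all $h_1,\dots,h_k\in\mathcal H_\psi$ containing no training negative,*

$$\mathbb E[\mathrm{Rec}\mid Z_n]\ge\nu(h_1\cup\dots\cup h_k)-\frac{2sk}{p+1}.$$

*(iii) If $h_1,\dots,h_k\in\mathcal H_\psi$ are $\mu$-null, then for every $\pi\in(0,1)$,*

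$$\liminf_{n\to\infty}\mathbb EF_\pi\ge\nu(h_1\cup\dots\cup h_k)-\frac{2sk}{p+1}.$$

*Proof.* (i) Fix $\beta>0$. Lemmas 4 and 5 give a level $r$ and a table of mass at most $t\beta$ that covers every $h$ with $\mu(h)\le1/r$. The class $\mathcal H_\psi$ has finite VC dimension, so $\sup_h|\mu_n(h)-\mu(h)|\to0$ almost surely [18]. This table is therefore feasible in (2) for all large $n$.

Given the first $r(n)\le\sqrt n$ negatives, there are at most $2^{\sqrt n}$ unions of cells of $\mathcal P_{r(n)}$. Hoeffding's inequality and the Borel–Cantelli lemma show that $|\mu_n-\mu|\to0$ almost surely, uniformly on these unions. Hence $\limsup_n\max_{\mathbf c}\mu(A_n(\mathbf c))\le t\beta$. Let $\beta\to0$, and note that at most $p^s$ local models are used.

(ii) We use a leave-one-out argument, as in [8]. Draw $p+1$ positives. Call an index *missed* if its point lies in no local model seeded by $s$ of the other points. Since $A_n$ covers $h_i$, at most $2s$ missed indices have their point in $h_i$. By exchangeability, the last point is missed and lies in $\bigcup_ih_i$ with probability at most $2sk/(p+1)$.

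(iii) Formula (1) gives $F_\pi\ge\mathrm{Rec}-\frac{1-\pi}{2\pi}\mathrm{FPR}$. Apply (i) and (ii). □

## 4. Lower bounds

### 4.1. Hard distributions

Call $\mathcal H$ *$t$-hard* if there are a measure $\mu$ and a random measure $\nu$ with two properties. First, $\mathcal H$ separates $(\mu,\nu)$ almost surely. Second, the law of $t$ independent draws from $\nu$, averaged over $\nu$, is absolutely continuous with respect to $\mu^t$. Expectations in this subsection include the choice of $\nu$.

**Lemma 6.** *Let $\mathcal H$ be $t$-hard and $s<t$. There is a function $\Psi$, with $\Psi(\alpha)\to0$ as $\alpha\to0$, such that every learner with $s$ seeds satisfies, for all $n$, $p$ and $\alpha$,*

$$\mathbb E\big[\mathrm{Rec}\cdot\mathbf 1\{\text{every local model used has }\mu\text{-mass}\le\alpha\}\big]\le p^s\Psi(\alpha). \tag{10}$$

*In particular, $\sigma(\mathcal H)\ge t$.*

*Proof.* Let $\lambda_j$ be the averaged law of $j$ positives. Since $\lambda_{s+1}$ has a density with respect to $\mu^{s+1}$, it is absolutely continuous with respect to $\lambda_s\otimes\mu$. Hence

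$$\Psi(\alpha)=\sup\{\lambda_{s+1}(B):(\lambda_s\otimes\mu)(B)\le\alpha\}$$

tends to zero with $\alpha$.

Condition on $Z_n$ and on the learner's randomness, which are independent of $\nu$ and of the positives. The set $\{(\mathbf c,x):x\in A_n(\mathbf c),\ \mu(A_n(\mathbf c))\le\alpha\}$ has $(\lambda_s\otimes\mu)$-measure at most $\alpha$. A union bound over the tuples of seeds proves (10).

By (1), $F_\pi\le2\,\mathrm{Rec}$. Also $F_\pi\le2\pi/((1-\pi)\alpha)$ when $\mathrm{FPR}>\alpha$. Taking $\alpha=\sqrt\pi$ gives, for every $n$,

$$\mathbb EF_\pi\le2p^s\Psi(\sqrt\pi)+\frac{2\sqrt\pi}{1-\pi}.$$

By Fatou's lemma, the same bound holds for the guaranteed F-measure. Let $\pi\to0$. □

Our examples are graphs of random rational functions. Let $e_1,e_2\ge0$ and $t=e_1+e_2+1$. Let $\mu_0$ be uniform on the rectangle $[0,1]\times[-1,1]$, with coordinates $(u,y)$.

Draw polynomials $P,Q$ of degrees at most $e_1,e_2$, with $Q(0)=1$. Take the remaining $t$ coefficients independent and uniform on $[-\frac1{2t},\frac1{2t}]$. Then $|P|\le\frac12\le Q$ on $[0,1]$. Let $\nu_0$ be the law of $(u,P(u)/Q(u))$ for uniform $u$. The set

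$$\{(u,y):(P(u)-yQ(u))^2\le0\} \tag{11}$$

is $\mu_0$-null and carries $\nu_0$.

**Lemma 7.** *The averaged law of $t$ draws from $\nu_0$ is absolutely continuous with respect to $\mu_0^t$.*

*Proof.* Fix distinct $u_1,\dots,u_t$. It suffices to show that $(P,Q)\mapsto(P(u_i)/Q(u_i))_i$ has invertible derivative almost everywhere. If $(\dot P,\dot Q)$ lies in the kernel, then $\dot PQ-P\dot Q$ has $t$ roots and degree at most $t-1$, so it is zero. Almost surely $P,Q$ are coprime and $\deg Q=e_2$. Then $Q$ divides $\dot Q$, and $\dot Q(0)=0$ forces $\dot Q=0$ and $\dot P=0$. □

Absolute continuity is preserved when the rectangle is mapped into $\mathbb R^d$. It remains to choose a map under which every set (11) is the preimage of a halfspace or of an ellipsoid.

### 4.2. Embeddings

**Lemma 8.** *Closed halfspaces in $\mathbb R^d$ are $t$-hard whenever $d\ge3t-1$.*

*Proof.* Take $e_2=0$. Use the $3t-1$ coordinates

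$$y^2,\qquad yu^i\ \ (0\le i\le t-1),\qquad u^i\ \ (1\le i\le2t-2),$$

padded with zeros. The function $(P(u)-y)^2$ is a nonconstant affine function of these coordinates. □

For $t=2$, this is the known lifting of point–line incidences to halfspaces in $\mathbb R^5$; see, for example, [5].

For ellipsoids, we use the following observation. Scale a bounded set of points $z\in\mathbb R^{d-1}$ into the open unit ball, and lift it by $x=(z,\sqrt{1-|z|^2})$. Let $q$ be a polynomial of degree at most two with a zero in this set. For large $M$, the set

$$\{x:q(z)+M(|x|^2-1)\le0\} \tag{12}$$

is an ellipsoid, and its trace on the lifted points is $\{q\le0\}$. So it suffices to realize (11) by a quadratic polynomial in $d-1$ features. For this we need the genus-zero, quadratic case of the maximal rank theorem.

**Theorem 2** (Ballico and Ellia [3]; see also [9, 11]). *Let $a\ge8$ and $e\ge a-1$ satisfy $2e+1\le a(a+1)/2$. The pairwise products, squares included, of $a$ general complex polynomials of degree at most $e$ span all polynomials of degree at most $2e$.*

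**Lemma 9.** *Closed ellipsoids in $\mathbb R^d$ are $(d-1)$-hard for $d\ge3$. They are also $t$-hard for some $t\ge d^2/6-O(d)$.*

*Proof.* For the first claim, take $(u,y)$ uniform on $[0,1]^{d-2}\times[-1,1]$. Put the positives on the graph of an affine function $P(u)$ with $d-1$ small, independent, uniform coefficients. The values of $P$ at $d-1$ affinely independent points have a joint density. Apply (12) to $(y-P(u))^2$.

For the second claim we may assume that $d$ is large. Put $\zeta=2+\sqrt3$ and

$$b=\Big\lfloor\frac{d-2}{1+\zeta}\Big\rfloor,\quad a=d-1-b,\quad e_2=\lfloor b/4\rfloor(b-1),\quad e_1=ab-1-e_2 .$$

Since $(1+\zeta)^2=6\zeta$, we have $t=ab=d^2/6+O(d)$. We seek real polynomials $U_1,\dots,U_a$ of degree at most $e_1$, and $W_1,\dots,W_b$ of degree at most $e_2$, such that:

1. the $U_kU_l$ span the polynomials of degree at most $2e_1$;
2. the $W_kW_l$ span those of degree at most $2e_2$;
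3. the $U_kW_l$ span those of degree at most $e_1+e_2$.

Each condition is Zariski open in the coefficients. If each can be met separately over $\mathbb C$, all three hold for generic real coefficients.

Clearly $e_1\ge a-1$, $e_2\ge b-1$ and $2e_2+1\le b(b+1)/2$. Since $a\ge\zeta b+1$,

$$a^2-4ab+b^2=(a-\zeta b)(a-b/\zeta)\ge3b.$$

Together with $e_2\ge b^2/4-b$ and $a\ge b$, this gives $2e_1+1\le2ab-b^2/2+2b\le a(a+1)/2$. Theorem 2 therefore provides conditions 1 and 2.

For condition 3 we use a dominant-term construction, in the spirit of tropical independence [9]. Visit all cells of an $a\times b$ array along a path. Snake through the first $\lfloor b/4\rfloor-1$ rows one row at a time, then through the remaining block one column at a time. The path changes column $e_2$ times and changes row $e_1$ times.

Let its cells be $(k_i,l_i)$ for $0\le i<t$. Let $i_1<\dots<i_{e_1}$ be the indices with $k_i\ne k_{i-1}$, and put $i_0=0$. With $\mathbf e_k$ the standard basis of $\mathbb R^a$, define

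$$U(u)=\sum_{m=0}^{e_1}\Big(\prod_{h=1}^m\frac{u}{\theta^{\,i_h-1/2}}\Big)\mathbf e_{k_{i_m}} .$$

At $u=\theta^i$, the $h$-th factor is at least $\theta^{1/2}$ if $i_h\le i$, and at most $\theta^{-1/2}$ otherwise. As $\theta\to\infty$, the direction of $U(\theta^i)$ thus tends to $\mathbf e_{k_i}$. Define $W$ in the same way from the column changes.

The cells are distinct, so the $t$ tensors $U(\theta^i)\otimes W(\theta^i)$ are linearly independent for large $\theta$. The products $U_kW_l$ then span a space of dimension $t=e_1+e_2+1$, which is condition 3.

Finally, set

$$z=(U_1(u),\dots,U_a(u),\,yW_1(u),\dots,yW_b(u))\in\mathbb R^{d-1}.$$

By conditions 1–3, $P^2-2yPQ+y^2Q^2$ is a quadratic form in $z$. Apply (12) and Lemma 7. □

### 4.3. Results

**Theorem 3.** *In the separable, unlimited-negatives setting of Definition 2, for every $d\ge1$,*

$$\sigma(\text{closed halfspaces in }\mathbb R^d)=\Big\lfloor\frac{d+1}3\Big\rfloor .$$

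*There is an absolute constant $C$ such that, for every $d\ge3$,*

$$\max\Big(d-1,\ \frac{d^2}6-Cd\Big)\le\sigma(\text{closed ellipsoids in }\mathbb R^d)\le\Big\lfloor\frac{(d+1)(d+2)}6\Big\rfloor .$$

*In each case, with $s$ equal to the right-hand side and $p\ge s$, the learner (2) has guaranteed F-measure at least $1-2s/(p+1)$.*

*Proof.* The upper bounds and the last assertion are Theorem 1(iii) with $k=1$. The lower bounds follow from Lemmas 6, 8 and 9. □

We add three remarks.

- **Arbitrary algorithms.** The same bounds apply to the least total number of positives with which any algorithm has a positive guaranteed F-measure. An algorithm given $p$ positives becomes a learner with $p$ seeds if we sort them and then apply one random permutation. So the lower bounds carry over. Conversely, run (2) with $p=s$ on a separated pair. Among $2s+1$ positives, at least one of the $(2s+1)\binom{2s}s$ choices of a point and $s$ others is such that those $s$ cover the point. By exchangeability, the expected recall is at least the reciprocal of this number.

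- **One model per positive.** One seed suffices for halfspaces exactly when $d\le4$, and it never suffices for ellipsoids when $d\ge3$. The decision rule of ME² flags a subset of the union of its ellipsoids, so (10) also bounds its recall for fixed hyperparameters. On our hard distributions, with $p$ fixed, making the negative mass of the ellipsoids vanish makes the expected recall vanish too.

- **Tangency.** In our examples, the positives lie in the support of the negatives. For a given $n$ this can be avoided by conditioning $\mu_0$ on $|P(u)-yQ(u)|\ge\delta$. The classes then have a positive margin. The law of $Z_n$ changes by $O(n\delta)$ in total variation, and every false positive rate changes by $O(\delta)$.

## 5. Conclusion

For separable classes and unlimited negatives, we have determined how many positives a local model must see for a union of such models to keep its F-measure at every imbalance ratio. The answer is $\lfloor(d+1)/3\rfloor$ for halfspaces and $d^2/6+O(d)$ for ellipsoids. In the worst case, negatives alone cannot determine the shape of a local model. The number of seeds must be about one third of the number of parameters of the target.

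Several questions remain. Our recall bound holds for every sample size, but we do not know whether the false positive rate can be made to converge uniformly in $\mu$ with this number of seeds. Problem (2) is an exhaustive search whose local models are unions of cells, and an efficient version with ellipsoidal models would be valuable. The exact seed number of ellipsoids is also open. Finally, our hard distributions lie on lower-dimensional surfaces, and it would be useful to characterize the negative distributions for which one seed is enough.
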